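\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\def\cS{\mathcal{S}}\def\cT{\mathcal{T}}\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}\def\cW{\mathcal{W}}\def\cG{\mathcal{G}}
\def\cB{\mathcal{B}}\def\cK{\mathcal{K}}\def\cF{\mathcal{F}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bd{\mathbf{d}}
\def\bh{\mathbf{h}}\def\bw{\mathbf{w}}\def\bP{\mathbf{P}}
\def\one{\mathbf{1}}\def\E{\mathbb{E}}

\begin{document}
\title{Random Sampling Is Necessary for\\ Fast Weak Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choosing $k$ out of $m$ elements to maximize a monotone function with submodularity ratio $\gamma$ is a basic model of feature and sensor selection. \textsc{Greedy} attains the factor $1-e^{-\gamma}$ with $mk$ queries, and random sampling nearly attains it with $O(m)$ queries. For submodular functions the same speedup is available deterministically. We show that it is not available for any $\gamma<1$: a deterministic algorithm needs $\Omega(mk)$ queries to guarantee any constant factor, however small. We also determine the whole tradeoff. For $\gamma$ bounded away from one and a large ground set, the best deterministic factor with $Q$ queries is $\Theta(\gamma\sqrt{Q/(mk)})$, for budgets from order $m/k$ to order $mk$. Finally, we show that the randomness need not carry any risk of a poor output. We give a sampling algorithm that returns a $(1-\epsilon)(1-e^{-\gamma})$-approximation on every run and makes $O(m\log\frac1\epsilon)$ queries in expectation.
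\end{abstract}

\begin{IEEEkeywords}
weak submodularity, query complexity, derandomization, zero-error algorithms, subset selection
\end{IEEEkeywords}

\section{Introduction}
We ask whether weak submodular functions can be maximized quickly, under a cardinality constraint, without randomness. Let the ground set have $m$ elements, let $k$ be the cardinality bound, and let $\gamma$ be the submodularity ratio of the monotone objective. \textsc{Greedy} makes at most $mk$ queries and guarantees the factor $1-e^{-\gamma}$ \cite{nwf,das}, which no polynomial-query algorithm improves by a constant \cite{harshaw}. Searching only a random sample in each iteration lowers the cost to $O(m\log\frac1\epsilon)$ at an expected loss of $\epsilon$ \cite{lazier,apples,khanna}.

Hashemi, Vikalo, and de Veciana \cite{hvv} examined what is given up in this exchange. They showed that small samples of fixed size almost never lead to the optimal subset, and proposed Progressive Stochastic Greedy (\textsc{Psg}), whose samples grow over time. They also remarked that lazy evaluation, the usual deterministic shortcut, does not apply to weak submodular objectives. Their schemes are all randomized, and their high-probability approximation bound assumes a martingale structure on the selected gains. This suggests two questions. What is the performance-complexity tradeoff when sampling is forbidden? And when sampling is allowed, must the guarantee become uncertain?

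Our first result, Theorem~\ref{thm:lower}, states that for every fixed $\gamma<1$, a deterministic algorithm needs $\Omega(mk)$ queries to guarantee any constant factor. The algorithm may query arbitrary sets, adaptively, and receives exact values. For example, when $\gamma=0.99$, securing one percent of the optimum costs as much as running \textsc{Greedy}, up to a constant factor. When $\gamma=1$, in contrast, $O(m/\epsilon)$ deterministic queries give $1-1/e-\epsilon$ \cite{clean}. A block version of \textsc{Greedy} matches our bound at smaller budgets, so the optimal deterministic factor with $Q$ queries has order $\gamma\sqrt{Q/(mk)}$ (Theorem~\ref{thm:tradeoff}). At a linear budget, randomization therefore improves the approximation by a factor $\Theta(\sqrt k)$.

Our second result, Theorem~\ref{thm:zero}, answers the other question in the negative. We give an algorithm whose expected cost is that of \textsc{Stochastic-Greedy} up to an absolute constant, and whose output is always a $(1-\epsilon)(1-e^{-\gamma})$-approximation. Only its running time is uncertain.

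\subsection{Related Work}
For submodular objectives, deterministic near-linear algorithms go back to the threshold method of Badanidiyuru and Vondr\'ak \cite{bv}. Kuhnle \cite{quick} and Li et al.\ \cite{clean} made the cost linear in $m$. Kuhnle et al.\ \cite{lattice} extended thresholding to non-submodular functions. With $m\,\mathrm{polylog}(k)$ queries they obtain the factor $1-e^{-\gamma/c}-\eta$ for fixed $\eta>0$, provided that no marginal gain can grow by more than a factor $c$. This assumption is much stronger than a bound on $\gamma$. Corollary~\ref{cor:main} shows that the decay with $c$ cannot be avoided.

The lower bounds we know for small constant factors come from submodular instances \cite{quick,clean,peng}, and so are at most linear in $m$. The closest result to ours is by Jiang et al.\ \cite{jiang}. They prove that deterministic algorithms need $\Omega(m^{4/3})$ queries, with $k=\lfloor m^{2/3}\rfloor$, to attain exactly $1-1/e$ on submodular functions. That bound has order $m\sqrt k$ and disappears once a constant loss is allowed. Ours has the largest possible order, $mk$, and holds for every constant factor.

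Randomness has been found useful for weak submodularity in restricted settings. Elenberg et al.\ \cite{stream} show that one pass with sublinear memory gives a constant factor in random order but not in adversarial order. Under a matroid constraint, a randomized greedy method gives a constant factor \cite{cfk} while the standard one does not \cite{wf}. These results do not limit general deterministic algorithms. Guarantees for greedy sampling that go beyond expectation appear in \cite{hgvt,hvv}, under assumptions on the sequence of gains.

Our lower bound uses a resisting oracle in the sense of Nemirovski and Yudin \cite{ny}. Kerger \cite{kerger} recently constructed one for exact function values in convex optimization. The plan of grouping queries into batches of linear size, with a cutoff that protects earlier answers from later batches, appears in Wu et al.\ \cite{wu} and in \cite{jiang}. Our contribution is a pair of functions that carry out this plan with an arbitrarily large gap while preserving the submodularity ratio. The analysis of the first adapts the leverage calculation from regression \cite{hat}. On the algorithmic side, merging elements into blocks to save queries is an idea from \cite{quick}, and the upper bound that we use as a certificate is classical \cite{nwf,leskovec}.

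\subsection{Organization}
Section~\ref{sec:back} fixes the model. Section~\ref{sec:det} proves the deterministic lower bound and the matching upper bound. Section~\ref{sec:zero} presents the zero-error algorithm, whose initialization is analyzed in the Appendix. Section~\ref{sec:conc} lists open problems.

\section{Background}\label{sec:back}
\subsection{Notation}
The ground set is $\cX=\{1,\dots,m\}$, and $1\le k\le m$. The indicator vector of $\cS\subseteq\cX$ is $\one_\cS$, and $\one$ is an all-ones vector. Vector inequalities are coordinatewise, $\|\cdot\|$ is the Euclidean norm, $(x)_+=\max\{x,0\}$, and $\log$ is the natural logarithm. We write $f_j(\cS)=f(\cS\cup\{j\})-f(\cS)$, which is zero for $j\in\cS$. We often use $1-e^{-u}\ge u/(1+u)$ for $u\ge0$.

\subsection{Weak Submodularity}
\begin{definition}[\cite{das}]
For $\gamma\in(0,1]$, the class $\cF_\gamma$ consists of the monotone functions $f:2^\cX\to\mathbb R$ with $f(\emptyset)=0$ such that, for all disjoint $\cS,\cT\subseteq\cX$,
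\begin{equation}\label{eq:ws}
\sum_{j\in\cT}f_j(\cS)\ \ge\ \gamma\,\big(f(\cS\cup\cT)-f(\cS)\big).
\end{equation}
\end{definition}
The goal is to approximate $f^\star=\max_{|\cS|\le k}f(\cS)$. Our hard instances satisfy \eqref{eq:ws} for sets of all sizes, while our algorithms need it only for $|\cS|,|\cT|\le k$.

The analysis in \cite{hvv} uses the multiplicative weak-submodularity constant $c_f$, the least $c\ge1$ with $f_j(\cT)\le c f_j(\cS)$ for all $\cS\subseteq\cT$ and $j\notin\cT$. Telescoping gives $f\in\cF_{1/c_f}$. There is no converse. In sparse regression, a feature orthogonal to the response can become useful after a correlated feature is selected. Then $c_f=\infty$, although the submodularity ratio is still controlled by sparse eigenvalues \cite{das}. We track both parameters in the lower bound.

\subsection{Queries and Certificates}
An algorithm knows $m$, $k$, and $\gamma$. A query returns the exact value $f(\cY)$ of any $\cY\subseteq\cX$, and all other computation is free. The output must have at most $k$ elements. Let $\rho_\gamma(m,k,Q)$ be the supremum of the factors guaranteed on $\cF_\gamma$ by deterministic algorithms with at most $Q$ queries.

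A \emph{scan} at $\cS$ evaluates every $f_j(\cS)$, at a cost of at most $m$ queries once $f(\cS)$ is known. By \eqref{eq:ws} and monotonicity, it yields the upper bound
\begin{equation}\label{eq:U}
U(\cS):=f(\cS)+\frac1\gamma\max_{|\cT|=k}\sum_{j\in\cT}f_j(\cS)\ \ge\ f^\star.
\end{equation}
In particular,
\begin{equation}\label{eq:step}
\max_j f_j(\cS)\ \ge\ \frac\gamma k\big(U(\cS)-f(\cS)\big)\ \ge\ \frac\gamma k\big(f^\star-f(\cS)\big).
\end{equation}
\textsc{Greedy} adds a maximizer $k$ times, and so guarantees $1-(1-\gamma/k)^k\ge1-e^{-\gamma}$. \textsc{Stochastic-Greedy} maximizes over a fresh uniform sample instead.

\section{Analysis of Deterministic Algorithms}\label{sec:det}
By \eqref{eq:ws}, every poor solution has elements with large marginal gains. An adversary cannot remove these elements, but it can place them where a deterministic algorithm is not currently looking. We divide the queries into batches of size proportional to $m$. After each batch, we build a function that vanishes on the sets in the batch and is large on most sets of size $k$. The objective is a smoothed minimum of these functions, arranged so that each batch raises the best observed value by only a constant.

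Throughout this section, $g\ge16$, $\beta>0$, and $\kappa\in(0,1)$ are parameters to be fixed later.

\subsection{Hiding from One Batch}
Let $\cB$ be a family of at most $N$ subsets of $\cX$. Let $\cK\subseteq[0,1]^m$ be the convex hull of the origin and the vectors $\one_\cY$, $\cY\in\cB$. Let $\bP$ be the orthogonal projector onto the span of $\cK$, and define
\[
\cW=\{j:\bP_{jj}>\beta\},\qquad
g_j=\begin{cases}1,&j\in\cW,\\ g,&j\notin\cW.\end{cases}
\]
The set $\cW$ holds the elements on which the batch has high leverage. The trace of $\bP$ is at most $N$, so $|\cW|\le N/\beta$. The \emph{batch function} of $\cB$ is the least-squares residual
\begin{equation}\label{eq:h}
h(\cS)=\min_{\by\in\cK}\Phi_\cS(\by),\qquad
\Phi_\cS(\by)=\sum_{j\notin\cS}y_j^2+\sum_{j\in\cS}g_j(1-y_j)^2.
\end{equation}

\begin{lemma}\label{lem:batch}
The batch function has the following properties.
\begin{enumerate}
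\item[(a)] It is nonnegative, and it vanishes on $\emptyset$ and on every $\cY\in\cB$.
\item[(b)] For every $\cS$ there are weights $w_j\in[0,g]$, $j\notin\cS$, such that for all $\cT\subseteq\cX\setminus\cS$ and all $j\notin\cS$,
\[
h(\cS\cup\cT)\le h(\cS)+\sum_{i\in\cT}w_i,\qquad
h(\cS\cup\{j\})\ge h(\cS)+\frac{w_j}{1+\beta g}-1.
\]
\item[(c)] Suppose that $|\cG|=k$, that $|\cG\cap\cW|\le k/4$, and that $|\cG\cap\cY|\le k/4$ for every $\cY\in\cB$ with $|\cY|\le\sqrt{2gkm}$. Then $h(\cG)\ge gk/16$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\Phi_\cS\ge0$ and $\Phi_\cS(\one_\cS)=0$.

For (b), let $\by^\circ$ minimize $\Phi_\cS$ on $\cK$ and put $w_j=g_j(1-y_j^\circ)^2$. Evaluating $\Phi_{\cS\cup\cT}$ at $\by^\circ$ gives the first inequality. All quadratic coefficients of $\Phi_\cS$ are at least one, so first-order optimality gives $\Phi_\cS(\by)\ge h(\cS)+\|\by-\by^\circ\|^2$ on $\cK$. Hence, for $\by\in\cK$,
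\begin{equation}\label{eq:add}
\Phi_{\cS\cup\{j\}}(\by)-h(\cS)\ \ge\ \|\by-\by^\circ\|^2-y_j^2+g_j(1-y_j)^2.
\end{equation}
If $j\in\cW$, the right side is at least $(y_j-y_j^\circ)^2+1-2y_j$. This expression is nonincreasing in $y_j\in[0,1]$, so it is at least its value $w_j-1$ at $y_j=1$.

If $j\notin\cW$, we use that $\by-\by^\circ$ lies in the range of $\bP$. With $\mathbf e_j$ the $j$th unit vector,
\[
(y_j-y_j^\circ)^2=\langle\bP\mathbf e_j,\by-\by^\circ\rangle^2
\le\bP_{jj}\|\by-\by^\circ\|^2\le\beta\|\by-\by^\circ\|^2.
\]
By the Cauchy--Schwarz inequality, the right side of \eqref{eq:add} is then at least
\[
\frac{(y_j-y_j^\circ)^2}{\beta}+g(1-y_j)^2-1
\ \ge\ \frac{(1-y_j^\circ)^2}{\beta+1/g}-1=\frac{w_j}{1+\beta g}-1.
\]
Minimizing over $\by$ proves (b).

For (c), write $\by=\sum_{\cY\in\cB}\lambda_\cY\one_\cY$ with nonnegative coefficients of sum at most one. Call $\cY$ large if $|\cY|>\sqrt{2gkm}$. If the large sets have total coefficient at least $1/4$, then $\|\by\|^2\ge(\sum_jy_j)^2/m\ge gk/8$. In this case $\Phi_\cG(\by)\ge\|\by\|^2-k\ge gk/16$, since $g\ge16$. Otherwise $\sum_{j\in\cG}y_j\le k/4+k/4$, so
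\[
\sum_{j\in\cG\setminus\cW}(1-y_j)\ge\frac{3k}4-\frac k2=\frac k4 .
\]
The Cauchy--Schwarz inequality now gives $\Phi_\cG(\by)\ge g(k/4)^2/k=gk/16$.
\end{proof}

Part (b) is weak submodularity up to an additive error of one per element. This error does not grow with $g$, so a small modular term will absorb it.

\subsection{Combining the Batches}
An ordinary minimum of batch functions can violate \eqref{eq:ws} where two of them tie. The usual soft minimum avoids this, but it depends on all of its arguments, including the batches that have not yet occurred. We use a variant that stops at the first zero argument. For $\bx\in[0,\infty)^L$, let
\begin{equation}\label{eq:H}
z_l(\bx)=\kappa^{l-1}e^{-\beta x_l}\prod_{i<l}\big(1-e^{-\beta x_i}\big),\qquad
Z(\bx)=\sum_{l=1}^Lz_l(\bx),\qquad
H(\bx)=-\frac1\beta\log Z(\bx).
\end{equation}
The numbers $\pi_l(\bx)=z_l(\bx)/Z(\bx)$ form a probability vector.

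\begin{lemma}\label{lem:H}
Let $\bx,\bd\in[0,\infty)^L$.
\begin{enumerate}
\item[(a)] If $x_l=0$, then $H(\bx)$ does not depend on $x_{l+1},\dots,x_L$, and $0\le H(\bx)\le\frac{l-1}{\beta}\log\frac1\kappa$.
\item[(b)] The function $H$ is nondecreasing, and
\[
(1-\kappa)\sum_l\pi_l(\bx)\frac{d_l}{1+\beta d_l}\ \le\ H(\bx+\bd)-H(\bx)\ \le\ \sum_l\pi_l(\bx)\,d_l.
\]
\item[(c)] $H(\bx)\ge(1-\kappa)\min_lx_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Mark each index $l$ independently with probability $e^{-\beta x_l}$. Let $I$ be the first marked index, or $\infty$ if there is none. Then $Z(\bx)=\E[\kappa^{I-1}]$. If $x_l=0$, all terms after $z_l$ vanish and $I\le l$. This proves (a).

The factors $1-e^{-\beta x_i}$ increase with $x_i$. Together with Jensen's inequality, this gives
\[
Z(\bx+\bd)\ge Z(\bx)\sum_l\pi_l(\bx)e^{-\beta d_l}
\ge Z(\bx)\exp\Big(-\beta\sum_l\pi_l(\bx)d_l\Big),
\]
which is the upper bound in (b). For the lower bound, obtain the marks for $\bx+\bd$ by erasing each mark $l$ independently with probability $1-e^{-\beta d_l}$. The first marked index cannot decrease, and it increases if its own mark is erased. Thus
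\[
Z(\bx+\bd)\le\sum_lz_l(\bx)\Big(1-(1-\kappa)\big(1-e^{-\beta d_l}\big)\Big).
\]
Divide by $Z(\bx)$ and apply $-\log(1-u)\ge u$ and $1-e^{-u}\ge u/(1+u)$. This proves the lower bound, and hence monotonicity.

For (c), put $t=\min_lx_l$ and $q=e^{-\beta t}$. Monotonicity and a geometric sum give $Z(\bx)\le Z(t\one)\le q/(1-\kappa+\kappa q)$. The denominator is at least $q^\kappa$ by the weighted inequality of arithmetic and geometric means. Hence $Z(\bx)\le q^{1-\kappa}$.
\end{proof}

The bounds in (b) and (c) do not depend on $L$. We can therefore combine any number of batches without further loss in the submodularity ratio.

\begin{lemma}\label{lem:class}
Let $\gamma\in(0,1)$, $\theta=1-\gamma$, $\kappa=\theta/3$, and $\beta=\theta/(3\gamma g)$. For any batch functions $\bh=(h^{(1)},\dots,h^{(L)})$, the function
\begin{equation}\label{eq:f}
f(\cS)=\frac{|\cS|}{\theta}+H\big(\bh(\cS)\big)
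\end{equation}
belongs to $\cF_\gamma$ and satisfies $c_f\le(1+\theta g)/\gamma$.
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:batch}(a) and \ref{lem:H}(a) give $f(\emptyset)=0$. Fix $\cS$. For $j\notin\cS$, let $\bw_j\in[0,g]^L$ collect the weights $w_{j,l}$ that Lemma~\ref{lem:batch}(b) assigns to $j$ in the $L$ batches. Put $\bar w_j=\sum_l\pi_l(\bh(\cS))\,w_{j,l}$. For $\cT$ disjoint from $\cS$ we have $\bh(\cS\cup\cT)\le\bh(\cS)+\sum_{j\in\cT}\bw_j$, so Lemma~\ref{lem:H}(b) gives
\begin{equation}\label{eq:fup}
f(\cS\cup\cT)-f(\cS)\le\sum_{j\in\cT}\Big(\frac1\theta+\bar w_j\Big).
\end{equation}
In the other direction,
\begin{align*}
H\big(\bh(\cS\cup\{j\})\big)+1
&\ \ge\ H\big(\bh(\cS\cup\{j\})+\one\big)\\
&\ \ge\ H\Big(\bh(\cS)+\frac{\bw_j}{1+\beta g}\Big)
\ \ge\ H\big(\bh(\cS)\big)+\frac{1-\kappa}{1+2\beta g}\,\bar w_j.
\end{align*}
The first step is the upper bound in Lemma~\ref{lem:H}(b), and the second is Lemma~\ref{lem:batch}(b). The third is the lower bound in Lemma~\ref{lem:H}(b), since $d=w/(1+\beta g)$ with $0\le w\le g$ satisfies $d/(1+\beta d)\ge w/(1+2\beta g)$. Our parameters satisfy $(1-\kappa)/(1+2\beta g)=\gamma$ and $1/\theta-1=\gamma/\theta$. Therefore
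\begin{equation}\label{eq:flow}
f_j(\cS)\ge\gamma\Big(\frac1\theta+\bar w_j\Big).
\end{equation}
Inequalities \eqref{eq:fup} and \eqref{eq:flow} imply monotonicity and \eqref{eq:ws}. They also place every gain $f_j(\cS)$ with $j\notin\cS$ in $[\gamma/\theta,\,1/\theta+g]$, which bounds $c_f$.
\end{proof}

\subsection{Lower Bound on the Number of Queries}
We now run the algorithm against these functions. The numerical constants have not been optimized.

\begin{theorem}\label{thm:lower}
Let $0<\rho\le\gamma<1$, $k\ge\max\{100,1/\gamma\}$, and $m\ge10^5k/((1-\gamma)\rho)$. Suppose that a deterministic algorithm makes at most $Q$ queries, where
\begin{equation}\label{eq:budget}
1\le Q\le2^{-21}(1-\gamma)^4\Big(\frac\rho\gamma\Big)^2mk.
\end{equation}
Then there is an $f\in\cF_\gamma$ with $c_f\le49/(\gamma\rho)$ on which its output $\cS_{alg}$ satisfies $f(\cS_{alg})<\rho f^\star$.
\end{theorem}
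\begin{proof}
\emph{Parameters.} Put $\theta=1-\gamma$ and $g=48/(\theta\rho)$, and take $\kappa$ and $\beta$ as in Lemma~\ref{lem:class}. The hypotheses give
\begin{equation}\label{eq:par}
\beta=\frac{\theta^2\rho}{144\gamma}\le\frac1{144},\qquad
Q\le\frac{\beta^2mk}{100},\qquad m\ge2048\,gk,\qquad \beta^2g\le\frac k{432}.
\end{equation}
Since $Q\ge1$, we have $(\beta m)^2\ge100m/k>32^2$. Hence $N:=\lfloor\beta m/32\rfloor$ is positive and at least $\beta m/64$. Let $L=\lfloor Q/N\rfloor+1$. Then $LN\ge Q+1$ and
\begin{equation}\label{eq:L}
L-1\le\frac{64Q}{\beta m}\le0.64\,\beta k.
\end{equation}
In particular, $L\le k$.

\emph{The oracle.} Treat the output as one last query. Divide the queries, in order, into $L$ batches of $N$, where the final batches may be short or empty. When batch $l$ ends, let $h^{(l)}$ be its batch function and $\cW^{(l)}$ its high-leverage set. Answer a query $\cY$ in batch $l$ by
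\begin{equation}\label{eq:answer}
\frac{|\cY|}\theta+H\big(h^{(1)}(\cY),\dots,h^{(l-1)}(\cY),0,\dots,0\big).
\end{equation}
This involves completed batches only. However the remaining queries are chosen, $h^{(l)}(\cY)$ will be zero. By Lemma~\ref{lem:H}(a), the answer \eqref{eq:answer} therefore equals $f(\cY)$ for the final function \eqref{eq:f}. By Lemma~\ref{lem:class}, $f\in\cF_\gamma$ and $c_f\le(1+48/\rho)/\gamma\le49/(\gamma\rho)$. The algorithm is deterministic, so on $f$ it makes the same queries and returns the same set.

\emph{The output is poor.} The set $\cS_{alg}$ belongs to one of the batches. Lemma~\ref{lem:H}(a), \eqref{eq:L}, and $\log(3/\theta)\le3/(e\theta)$ give
\begin{equation}\label{eq:poor}
f(\cS_{alg})\le\frac k\theta+0.64\,k\log\frac3\theta\le\frac{2k}\theta=\rho\,\frac{gk}{24}.
\end{equation}

\emph{A good set exists.} With the batches fixed, draw a uniform $k$-subset $\cG$, one element at a time. Let $|\cY|\le pm$ with $p\le1$. Any $r$ specified draws all fall in $\cY$ with probability at most $p^r$. Consequently,
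\[
\Pr\big(|\cG\cap\cY|>k/4\big)\le2^kp^{k/4}=(16p)^{k/4}.
\]
Each $\cW^{(l)}$ has at most $N/\beta\le m/32$ elements, so for these sets the probability is at most $2^{-k/4}$. For a query of size at most $\sqrt{2gkm}$, take $p=\sqrt{2gk/m}\le1/32$. The probability is then at most
\[
(16p)^2\,2^{2-k/4}=\frac{2048\,gk}{m}\,2^{-k/4}.
\]
There are at most $Q+1\le\beta^2mk/50$ such queries. By \eqref{eq:par}, the total probability of these events is at most
\[
\big(k+41\beta^2gk^2\big)2^{-k/4}\le k^32^{-k/4}<1,
\]
since $k\ge100$. Some $\cG$ thus satisfies the hypotheses of Lemma~\ref{lem:batch}(c) for all batches at once. By Lemma~\ref{lem:H}(c),
\[
f^\star\ge f(\cG)>(1-\kappa)\frac{gk}{16}\ge\frac{gk}{24}.
\]
Comparison with \eqref{eq:poor} completes the proof.
\end{proof}

Fixing the target factor gives the following consequences.

\begin{corollary}\label{cor:main}
Fix $\gamma\in(0,1)$. In each claim, let $k$ and $m/k$ exceed constants that depend only on the fixed parameters.
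\begin{enumerate}
\item For every fixed $\rho\in(0,1-e^{-\gamma}]$, the deterministic query complexity of $\rho$-approximation on $\cF_\gamma$ is $\Theta(mk)$.
\item For every fixed $c\ge49/\gamma^2$, a deterministic algorithm needs $\Omega(mk)$ queries to guarantee the factor $49/(\gamma c)$ on $\{f\in\cF_\gamma:c_f\le c\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, Theorem~\ref{thm:lower} applies because $1-e^{-\gamma}\le\gamma$, and \textsc{Greedy} gives the upper bound. For the second, take $\rho=49/(\gamma c)$ in Theorem~\ref{thm:lower}.
\end{proof}

The second claim gives the two measures of weak submodularity distinct roles. Fix $\gamma<1$ and let $c$ be a large constant. With $m\,\mathrm{polylog}(k)$ queries, random sampling achieves nearly $1-e^{-\gamma}$ regardless of $c$. The best deterministic factor is $\Theta(1/c)$, which the algorithm of \cite{lattice} attains.

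\subsection{The Optimal Tradeoff}
Stopping \textsc{Greedy} after $Q$ queries guarantees a factor of order $\gamma Q/(mk)$. Merging elements does better. For an integer $1\le b\le k$, \textsc{Block-Greedy} partitions $\cX$ into $\lceil m/b\rceil$ blocks of at most $b$ elements. Starting from $\emptyset$, it performs $\lfloor k/b\rfloor$ iterations, each of which adds the block that increases $f$ the most.

\begin{proposition}\label{prop:block}
\textsc{Block-Greedy} makes at most $2mk/b^2$ queries and guarantees the factor $\gamma/(3b)$ on $\cF_\gamma$.
\end{proposition}
\begin{proof}
The output is feasible, and the cost is at most $\lceil m/b\rceil\lfloor k/b\rfloor\le2mk/b^2$. By monotonicity, the best block gains at least as much as the best element. Since $\lfloor k/b\rfloor\ge k/(2b)$, iterating \eqref{eq:step} gives the factor $1-e^{-\gamma/(2b)}\ge\gamma/(3b)$.
\end{proof}

\begin{theorem}\label{thm:tradeoff}
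Let $\gamma\in(0,1)$, $k\ge\max\{100,1/\gamma\}$, and $m\ge50k^2/\gamma$. For $2m/k\le Q\le2^{-21}(1-\gamma)^4mk$,
\[
\frac\gamma8\sqrt{\frac Q{mk}}\ \le\ \rho_\gamma(m,k,Q)\ \le\ \frac{1500\,\gamma}{(1-\gamma)^2}\sqrt{\frac Q{mk}}.
\]
\end{theorem}
\begin{proof}
For the left inequality, apply Proposition~\ref{prop:block} with $b=\lceil\sqrt{2mk/Q}\rceil$. This satisfies $b\le k$ and $b\le(1+\sqrt2)\sqrt{mk/Q}$. For the right inequality, put
\[
\rho=2^{21/2}\gamma(1-\gamma)^{-2}\sqrt{Q/(mk)}.
\]
Then the upper bound in \eqref{eq:budget} holds with equality, and the range of $Q$ gives $2^{11}\gamma/((1-\gamma)^2k)\le\rho\le\gamma$. Hence $10^5k/((1-\gamma)\rho)\le50k^2/\gamma\le m$, and Theorem~\ref{thm:lower} applies.
\end{proof}

When $\gamma$ is bounded away from one, the two bounds agree up to a constant in all four parameters.

\section{Analysis of Zero-Error Random Sampling}\label{sec:zero}
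The adversary above exploits the predictability of the queries. Verification is not the obstacle, since one scan gives the upper bound \eqref{eq:U}. We therefore let random samples find the good elements, and let occasional scans certify the progress.

\subsection{Certified Stochastic Greedy}
Put $a=\gamma/k$. We assume $f^\star>0$, since a scan at $\emptyset$ detects the other case. The algorithm stores a set $\cS$ and its value, a counter $i$, an upper bound $v$, and a certified factor $\alpha$.

\begin{definition}
A state $(\cS,i,v,\alpha)$ is \emph{admissible} if
\[
|\cS|\le i\le k,\qquad v\ge f^\star,\qquad 4a\le\alpha\le ai,\qquad f(\cS)>\alpha v.
\]
Its \emph{slack} is $s=f(\cS)/\alpha-v$, and its \emph{relative slack} is $\sigma=s/v$.
\end{definition}

Algorithm~\ref{alg:csg} advances $\alpha$ by the recursion of \textsc{Greedy} whenever it accepts an element. It spends part of the slack to accept gains slightly below those promised by \eqref{eq:step}. Larger gains and smaller upper bounds replenish the slack.

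\begin{algorithm}[t]
\caption{Certified Stochastic Greedy (\textsc{Csg})}
\label{alg:csg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $f\in\cF_\gamma$, $k$, $\gamma$, and an admissible state $(\cS,i,v,\alpha)$.
\WHILE{$i<k$}
\STATE Set $s=f(\cS)/\alpha-v$ and $\tau=a\,(v-s-f(\cS))$.
\STATE Draw $j$ uniformly from $\{0,1,\dots,m\}$.
\IF{$j=0$}
\STATE Scan at $\cS$ and set $v\leftarrow\min\{v,U(\cS)\}$.
\ELSIF{$f_j(\cS)\ge\tau$}
\STATE Accept: $\cS\leftarrow\cS\cup\{j\}$, \ $i\leftarrow i+1$, \ $\alpha\leftarrow\alpha+a(1-\alpha)$.
\ENDIF
\ENDWHILE
\RETURN $\cS$.
\end{algorithmic}
\end{algorithm}

Call one pass through the loop a \emph{round}, and use primes for the values after it.

\begin{lemma}\label{lem:round}
Every round preserves admissibility. Define
\[
\xi_0=\frac{(v-U(\cS))_+}{s},\qquad
\xi_j=\frac{(f_j(\cS)-\tau)_+}{\gamma s}\quad(1\le j\le m).
\]
Then $\sum_{j=0}^m\xi_j\ge1$. If $j$ is drawn, then $\sigma'\ge\phi(1+\xi_j)\sigma$, where $\phi=1-2a/\alpha'\ge1/2$ if the round accepts and $\phi=1$ otherwise.
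\end{lemma}
\begin{proof}
A rejection changes nothing and has $\xi_j=0$. A scan gives $s'=(1+\xi_0)s$ and $f^\star\le v'\le v$. After an acceptance, $4a\le\alpha'\le a(i+1)\le\gamma$. Using $f(\cS)=\alpha(v+s)$, we get
\[
\alpha'(v+s)=f(\cS)+a\big(v+s-f(\cS)\big)=f(\cS)+\tau+2as.
\]
Subtracting this from $\alpha'(v+s')=f(\cS)+f_j(\cS)$ yields
\[
s'=\phi s+\frac{f_j(\cS)-\tau}{\alpha'}\ge\phi s+\xi_js\ge\phi(1+\xi_j)s>0.
\]
This proves admissibility and the bound on $\sigma'$. Finally, summing over the $k$ largest gains and using \eqref{eq:U},
\[
\sum_{j=1}^m(f_j(\cS)-\tau)_+\ge\gamma\big(U(\cS)-f(\cS)\big)-k\tau
=\gamma\big(U(\cS)-v+s\big)\ge\gamma s(1-\xi_0).\qedhere
\]
\end{proof}

Thus the $m+1$ possible draws together offer enough to double the slack. This holds whether the gains are spread over many elements, concentrated on one, or absent because $v$ is too large.

\subsection{Complexity Analysis of \textsc{Csg}}
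\begin{proposition}\label{prop:csg}
Start \textsc{Csg} from an admissible state with counter $i_0$, factor $\alpha_0$, and relative slack $\sigma_0$. It terminates with probability one, and its output always satisfies
\begin{equation}\label{eq:out}
f(\cS)\ge\big(1-(1-\alpha_0)(1-a)^{k-i_0}\big)f^\star.
\end{equation}
Its expected number of queries is at most $2(m+1)D+4k$, where
\[
D=1+\big(\log_2(1/\sigma_0)\big)_++12\log(1+\gamma/\alpha_0).
\]
\end{proposition}
\begin{proof}
After $r$ acceptances the factor is $\alpha_r=1-(1-\alpha_0)(1-a)^r$. Admissibility of the final state gives \eqref{eq:out}.

Since $ar\le1$, we have $\alpha_r\ge\max\{\alpha_0,ar/2\}\ge(\alpha_0+ar)/3$. Also $-\log_2(1-u)\le2u$ on $[0,1/2]$. Summed over all rounds,
\begin{equation}\label{eq:loss}
\sum\log_2\frac1\phi\le\sum_{r=1}^{k}\frac{12a}{\alpha_0+ar}\le12\log\Big(1+\frac\gamma{\alpha_0}\Big).
\end{equation}
Consider the potential $\Psi=\log_2\min\{\sigma,2\}$, which never exceeds one. Every round has $\Psi'-\Psi\ge\log_2\phi$. Call a round \emph{tight} if it starts with $\sigma\le1$. In a tight round that draws $j$, Lemma~\ref{lem:round} and the bound $\log_2(1+u)\ge u$ on $[0,1]$ give
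\[
\Psi'-\Psi\ge\log_2\phi+\min\{\xi_j,1\}.
\]
By telescoping and \eqref{eq:loss}, the terms $\min\{\xi_j,1\}$ of the tight rounds sum to at most $D$ on every execution. By Lemma~\ref{lem:round}, each has conditional expectation at least $1/(m+1)$ given the past. The expected number of tight rounds is therefore at most $(m+1)D$.

In any other round $\tau<0$, so the round accepts with probability $m/(m+1)\ge1/2$. The expected number of such rounds is at most $2k$. Finally, given the past, a round costs at most $2m/(m+1)<2$ queries in expectation.
\end{proof}

\subsection{Approximation Factor}
It remains to supply an initial state. Because $D$ is logarithmic in $\gamma/\alpha_0$, the crude start given by Lemma~\ref{lem:warm} in the Appendix is enough.

\begin{theorem}\label{thm:zero}
Let $\gamma\in(0,1]$ and $\epsilon\in(0,1/2]$. There is a randomized algorithm that, for every $f\in\cF_\gamma$, makes $O(m\log\frac1\epsilon)$ queries in expectation and always outputs a feasible $\cS$ with
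\[
f(\cS)\ge(1-\epsilon)\Big(1-\big(1-\tfrac\gamma k\big)^k\Big)f^\star\ge(1-\epsilon)(1-e^{-\gamma})f^\star.
\]
The implied constant is absolute.
\end{theorem}
\begin{proof}
Write $A_t=1-(1-a)^t$. If $k<16$, run \textsc{Greedy}. Otherwise we distinguish two cases.

Suppose that $\epsilon k\ge88$. Apply Lemma~\ref{lem:warm} with $n=\lfloor\epsilon k\rfloor$ to obtain $\cS$ and $v$, and set $i_0=n$ and $\alpha_0=an/22$. This state is admissible, with $\sigma_0\ge1$ and $\gamma/\alpha_0\le44/\epsilon$. The factor in \eqref{eq:out} is at least $A_{k-n}$, and $A_{k-n}\ge(1-\epsilon)A_k$ because $A_t$ is concave in $t$ with $A_0=0$.

Suppose that $\epsilon k<88$. Run $16$ iterations of \textsc{Greedy}, and let $v$ be the least bound \eqref{eq:U} obtained from their scans. By \eqref{eq:step}, $f(\cS)\ge A_{16}v$. Since $16a\le1$, we have $8a\le A_{16}\le16a$. Hence $i_0=16$ and $\alpha_0=(1-\epsilon)A_{16}$ give an admissible state, with $\sigma_0\ge\epsilon$ and $\gamma/\alpha_0\le k/4<22/\epsilon$. The factor in \eqref{eq:out} equals $A_k-\epsilon A_{16}(1-a)^{k-16}\ge(1-\epsilon)A_k$.

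In both cases the start costs $O(m)$ expected queries and $D=O(\log\frac1\epsilon)$. Proposition~\ref{prop:csg} completes the proof.
\end{proof}

Since $(1-a)^k\le e^{-\gamma-\gamma^2/(2k)}$, we have $1-e^{-\gamma}+\gamma^2/(9k)\le A_k\le\gamma$. The choice $\epsilon=\gamma/(9k)$ therefore gives the full factor $1-e^{-\gamma}$ on every run, with $O(m\log(2k/\gamma))$ expected queries. In particular, if $c_f\le c$ for a known constant $c$, the factor $1-e^{-1/c}$ is attained with certainty at an expected cost of $O(m\log(2k))$. This is the order of the cost of \textsc{Psg} at constant accuracy \cite{hvv}. Unlike \textsc{Psg}, our algorithm must be given a valid lower bound on the submodularity ratio.

\section{Conclusion}\label{sec:conc}
For every fixed $\gamma<1$, \textsc{Greedy} has optimal query complexity, up to a constant, among deterministic algorithms with any constant guarantee. At smaller budgets the best deterministic factor has order $\gamma\sqrt{Q/(mk)}$. Random sampling removes a factor $k$ from the cost of a constant guarantee, and it can do so without ever returning a poor solution.

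Three questions remain. First, our bounds do not determine the dependence on $1-\gamma$ as $\gamma\to1$, where the cost passes from $mk$ to $m$. Second, enumerating seeds in Theorem~\ref{thm:lower} shows that a constant factor with $O(m)$ queries needs $\log_2k-O(1)$ random bits, and we do not know whether so few suffice. Third, the lower bound concerns the value oracle model, and leaves open what deterministic algorithms can achieve on structured objectives such as regression and column subset selection.

\appendix[Auxiliary Lemma]
\begin{lemma}\label{lem:warm}
Let $f\in\cF_\gamma$, $a=\gamma/k$, and $1\le n\le k$. With at most $36m$ expected queries, one can find a set $\cS$ and a number $v$ that always satisfy $|\cS|\le n$, $v\ge f^\star$, and $f(\cS)\ge anv/11$.
\end{lemma}
\begin{proof}
A \emph{trial} runs $n$ iterations of \textsc{Stochastic-Greedy}, each with $\lceil m/n\rceil$ independent uniform draws from $\cX$. It produces sets $\emptyset=\cS^{(0)}\subseteq\dots\subseteq\cS^{(n)}$. Let $\mu_i$ be the sum of the $n$ largest marginal gains at $\cS^{(i)}$. The trial then scans at $\cS^{(I)}$, where $I$ is independent and uniform on $\{0,\dots,n-1\}$, and so learns $\mu_I$. A trial costs at most $3m$ queries.

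Repeat independent trials. Keep the best final set $\cS$ and the least value $\mu$ of $\mu_I$, and stop once $f(\cS)\ge\mu/10$. Let $v=U(\cS^{(I)})$ for the trial that attains $\mu$. The $k$ largest gains at that set sum to at most $k\mu/n$. Since $an\le1$,
\[
f^\star\le v\le f(\cS)+\frac{\mu}{an}\le\frac{11f(\cS)}{an}.
\]

To bound the number of trials, let $x$ be a median of the distribution of $\mu_I$, and put $p=\Pr(f(\cS^{(n)})\ge x/10)$. The procedure has stopped once some trial has $\mu_I\le x$ and some trial has $f(\cS^{(n)})\ge x/10$. The expected number of trials is thus at most $2+1/p$, and it suffices to prove $p\ge1/10$. This is clear if $x=0$, so assume $x>0$.

Let $G_i=f(\cS^{(i+1)})-f(\cS^{(i)})$. Put $Y_i=\min\{G_i,x\}$ if $f(\cS^{(i)})<x/10$, and $Y_i=0$ otherwise. At most one iteration crosses the level $x/10$, and the earlier ones gain less than $x/10$ in total. Hence
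\[
\E\Big[\sum_{i=0}^{n-1}Y_i\Big]\le\frac x{10}+px.
\]
Given $\cS^{(i)}$, fix $n$ elements with the largest gains. The sample contains one of them with probability at least $1-1/e>1/2$, and the first such draw is uniform among them. Since $u\mapsto\min\{u,x\}$ is subadditive,
\[
\E\big[\min\{G_i,x\}\mid\cS^{(i)}\big]\ge\frac{\min\{\mu_i,x\}}{2n}.
\]
It follows that
\[
\E\Big[\sum_{i=0}^{n-1}Y_i\Big]
\ge\frac x{2n}\sum_{i=0}^{n-1}\Pr\Big(\mu_i\ge x,\ f(\cS^{(i)})<\frac x{10}\Big)
\ge\frac x2\Big(\frac12-p\Big).
\]
Comparing the two bounds gives $p\ge1/10$.
\end{proof}

\end{document}
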